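\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Minimax Sample Complexity of Mean-Field Games\\ With and Without Monotonicity}
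\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In single-agent reinforcement learning (RL) with $S$ states, $A$ actions and horizon $H$, finding an $\epsilon$-optimal policy takes $\tilde\Theta(H^3SA/\epsilon^2)$ episodes. In a mean-field game, rewards also depend on the distribution of a large population, and the goal becomes an $\epsilon$-Nash equilibrium. We determine how many more episodes this requires, for games with a known Lipschitz reward and unknown transitions that do not depend on the population. For monotone games, we give a polynomial-time algorithm that matches the single-agent rate $\tilde O(H^3SA/\epsilon^2)$. It needs no strong monotonicity, potential function or generative model. For general games, we prove that $\Omega(H^3S^2A/\epsilon^2)$ episodes are necessary, even with unlimited computation. This matches the cost of reward-free exploration, so both rates are tight up to logarithmic factors.
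\end{abstract}

\section{Introduction}

Many sequential decision problems are faced at once by a large number of similar agents. Drivers choose routes through a city, households decide when to charge their batteries, and pedestrians look for the exit of a stadium. Each agent moves according to its own actions, but its reward depends on where everybody else is. Mean-field games \citep{lasry2007,huang2006} model such problems by letting the reward depend on the distribution of the population. A policy is a Nash equilibrium if no agent gains by deviating when all the others follow it.

When the dynamics must be learned, is finding an equilibrium statistically harder than finding an optimal policy? This question was taken up by \citet{huang2024a} and \citet{huang2024b}. The latter bound the cost of learning an equilibrium by a polynomial in a single-agent complexity measure. That leaves room for a polynomial gap. To our knowledge, the minimax rate has remained open even for tabular games whose transitions do not depend on the population, and even under the \emph{monotonicity} condition of \citet{lasry2007}, which says roughly that agents dislike crowds.

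There are two natural candidates for the answer. Single-agent RL is a special case, so $\Omega(H^3SA/\epsilon^2)$ episodes are necessary \citep{domingues2021}. On the other hand, reward-free exploration learns a model that is accurate for all policies and rewards from $\tilde O(H^3S^2A/\epsilon^2)$ episodes \citep{menard2021}, and we can solve the game in that model. It is not clear that the extra factor of $S$ can be avoided, because the reward that matters at equilibrium is itself a function of the unknown dynamics.

We show that the first candidate is the right answer for monotone games, and the second is the right answer in general.

\subsection{Our Results}
For rewards with Lipschitz constant $L=O(1)$, we prove the following.
\begin{enumerate}
\item For monotone games, an $\epsilon$-Nash equilibrium can be learned in polynomial time from $\tilde O(H^3SA/\epsilon^2)$ episodes, for every $\epsilon\le1$. This improves on the reward-free bound by a factor of $S$ and is minimax optimal up to logarithms. See Theorem~\ref{thm:upper}.
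\item For general games, every algorithm needs $\Omega(H^3S^2A/\epsilon^2)$ episodes. Mean-field games are therefore strictly harder than single-agent RL, and solving the game in a reward-free model is minimax optimal up to logarithms. See Section~\ref{sec:lower}.
\end{enumerate}

The upper bound has two main ingredients. The first addresses the fact that no-regret dynamics solve a monotone game only in a weak sense. The usual conversion to a Nash guarantee loses a square root, which would give a rate of $\epsilon^{-4}$. We show that it suffices to solve logarithmically many such weak problems, on geometrically shrinking copies of the feasible set, each to accuracy $\tilde\Theta(\epsilon)$ (Section~\ref{sec:contract}). The second is an online learner whose regret against adaptively chosen rewards has the single-agent rate, given side episodes from an exploration policy (Section~\ref{sec:learner}). Its transition model need not be close to the true one. The model only has to pass two running tests at each state-action pair.

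\subsection{Related Work}

\subsubsection{Learning in Mean-Field Games}
\citet{guo2019} learn equilibria under a contraction assumption. \citet{perrin2020} and \citet{perolat2022} prove convergence of fictitious play and mirror descent in monotone games with known dynamics. \citet{zhang2023} give sample-based guarantees for regularized monotone games. \citet{hu2024} study online play with unknown rewards and transitions. Over $T$ episodes, their regret in the large-population limit is $\tilde O(T^{11/12})$ for monotone games and $\tilde O(T^{3/4})$ for strongly monotone ones. \citet{huang2024a,huang2024b} allow function approximation and population-dependent transitions. These settings are more general than ours in several respects, and the bounds are not known to be tight. \citet{yardim2024} prove PPAD-completeness results for mean-field games. Those results concern computation in a known game, whereas our lower bound concerns samples.

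\subsubsection{Constrained and Reward-Free Reinforcement Learning}
\citet{miryoosefi2019} solve constrained RL problems as a repeated game between a policy player and a multiplier player. \citet{eaton2025} handle exponentially many group constraints with a no-regret regulator that works on state-indexed vectors and learns from sampled trajectories. We use this learner--regulator construction in Section~\ref{sec:game} to tie the learner's occupancy measure to a forecast of the population. For $d$-dimensional convex constraints, the bounds of \citet{yu2021} and \citet{miryoosefi2022} exceed the single-agent rate by a factor of at least $\min\{d,S\}$. \citet{liu2025} obtain the single-agent rate for one constraint. Maximizing a concave utility corresponds to a monotone game that has a potential \citep{geist2022}, which we do not assume. \citet{jin2020} show that reward-free exploration needs a number of episodes quadratic in $S$. Their argument requires good policies for many rewards, and so does not apply to the task of finding one equilibrium.

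\subsubsection{Variational Inequalities and Fixed Points}
\citet{allenzhu2018} and \citet{chen2024} use recursive regularization to obtain small gradients at nearly optimal stochastic rates in Euclidean space. Our outer loop serves a similar purpose. It contracts the domain, as do the convex optimization methods of \citet{doikov2023}, and this lets us use it when the feasible set is unknown. Our lower bound adapts the path-following construction of \citet{hirsch1989} for Brouwer fixed points, which \citet{babichenko2016} used for query lower bounds in games. We combine it with a soft-covering argument in the style of \citet{wyner1975}.

\section{Model and Preliminaries}

We consider an episodic MDP with $S$ states $\cS$, $A$ actions $\cA$, horizon $H$ and initial distribution $P_0$. Let $\cX=\{1,\dots,H\}\times\cS\times\cA$. After a triple $x=(h,s,a)$, the next state is drawn from $P_x$. For a distribution $p$ and a function $f$, we write $pf$ for the expectation of $f$ under $p$. We write $\avg_t$ for an average over $t=1,\dots,T$.

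A \emph{flow} is a vector $z\in\R_+^{\cX}$ each of whose layers $z_h$ sums to one, and $\cD$ is the set of flows. The \emph{occupancy measure} $\mu^\pi\in\cD$ of a policy $\pi$ gives the probability of visiting each triple. The set $\cK\subseteq\cD$ of occupancy measures is convex and compact. A mixture of policies draws one policy at the start of the episode, and its occupancy measure is the corresponding average. Every $\mu\in\cK$ is also the occupancy measure of the Markov policy $\pi_h(a\mid s)\propto\mu(h,s,a)$ \citep{puterman1994}. We will use that
\begin{equation}\label{eq:half}
\max_{y\in[0,1]^{\cX}}\ip{y}{z-z'}=\tfrac12\|z-z'\|_1\qquad\text{for all }z,z'\in\cD .
\end{equation}

When the population has flow $z$, an agent at $(h,s,a)$ receives reward $r_h(s,a,z_h)\in[0,1]$. We collect these rewards in a map $r:\cD\to[0,1]^{\cX}$. We assume throughout that $r$ is \emph{$L$-Lipschitz} for some $L\ge1$, meaning that
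\[
|r_h(s,a,z_h)-r_h(s,a,z'_h)|\le L\|z_h-z'_h\|_1 .
\]

\begin{definition}[$\epsilon$-Nash Equilibrium]
For $z\in\cD$, let $\gap(z)=\max_{u\in\cK}\ip{r(z)}{u-z}$. A policy $\pi$ is an $\epsilon$-Nash equilibrium if $\gap(\mu^\pi)\le\epsilon$.
\end{definition}

Thus $\gap(\mu^\pi)$ is the most that one agent can gain by deviating from $\pi$. Since each layer of $u-z$ has $\ell_1$ norm at most $2$,
\begin{equation}\label{eq:lip}
|\gap(z)-\gap(z')|\le(2L+1)\|z-z'\|_1\le3L\|z-z'\|_1 .
\end{equation}

\begin{definition}[Monotonicity]
A map $R:\cD\to[0,1]^{\cX}$ is monotone if $\ip{R(z)-R(z')}{z-z'}\le0$ for all $z,z'\in\cD$. The game is monotone if $r$ is.
\end{definition}

\subsection{Access Model and Known Bounds}
The algorithm can evaluate $r$ at any flow, but does not know $P_0$ or the transitions. It learns about them only by running complete episodes with policies of its choice. The notation $\tilde O$ hides factors polylogarithmic in $H,S,A,L,1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability. We use the next two results only to show that our bounds are tight.

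\begin{fact}[\citealp{domingues2021}]\label{fact:single}
There is an absolute constant $C$ such that the following holds for $S,A\ge C$, $H\ge C\log S$ and $\epsilon\le H/24$. Finding an $\epsilon$-optimal policy with probability $15/16$ in an MDP with known rewards requires $\Omega(H^3SA/\epsilon^2)$ episodes in the worst case.
\end{fact}

\begin{fact}[\citealp{menard2021}; see also \citealp{xu2023}, Lemma 2]\label{fact:rf}
For $\epsilon,\delta\in(0,1)$, there is an algorithm that, with probability $1-\delta$, uses $\tilde O(H^3S^2A/\epsilon^2)$ episodes and returns a model whose occupancy measures satisfy $\|\hat\mu^\pi-\mu^\pi\|_1\le\epsilon$ for all Markov policies $\pi$.
\end{fact}

\section{Algorithms and Theoretical Results}

We first state the algorithm for monotone games and its guarantee. We then analyze it from the outside in: the outer loop, the repeated game played in each stage, and the learner in that game. Section~\ref{sec:lower} turns to general games. Throughout, $T\ge2500H^3SA$ is the number of rounds in a stage, and
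\[
\iota=\log(HSAT^2),\qquad \epsilon_T=\sqrt{H^3SA/T}.
\]

\begin{algorithm}[ht]
\caption{ContractNash}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Input:} reward map $r$, number of rounds $T$
\STATE Set $J=\lceil\log_2T\rceil$, and pick any flow $m_0$ and any policy $\Pi_0$
\FOR{$j=0,\dots,J$}
\STATE Set $\gamma_j=2^{-j}$ and $R_j(z)=r\big((1-\gamma_j)m_j+\gamma_jz\big)$
\STATE Run Algorithm~\ref{alg:game} on $R_j$ to get a flow $\bar z_j$ and a mixture $\bar\pi_j$
\STATE Set $m_{j+1}=(1-\gamma_j)m_j+\gamma_j\bar z_j$, and let $\Pi_{j+1}$ be the mixture $(1-\gamma_j)\Pi_j+\gamma_j\bar\pi_j$
\ENDFOR
\STATE Run $\Pi_{J+1}$ for $T$ episodes, and let $N(x)$ count the visits to $x$
\STATE \textbf{return} the Markov policy $\hat\pi_h(a\mid s)\propto N(h,s,a)+1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Monotone Games]\label{thm:upper}
In a monotone game, Algorithm~\ref{alg:outer} uses $O(T\log T)$ episodes and satisfies
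\[
\E\gap(\mu^{\hat\pi})=O\big(L\,\iota^4\sqrt{H^3SA/T}\big).
\]
Consequently, for all $\epsilon\in(0,1]$ and $\delta\in(0,1)$, a Markov $\epsilon$-Nash equilibrium can be found with probability $1-\delta$ from $\tilde O(L^2H^3SA/\epsilon^2)$ episodes. The algorithm makes $O(HS^2A)$ arithmetic operations and at most one evaluation of $r$ per episode.
\end{theorem}
\begin{proof}
Appendix~\ref{app:upper} combines Lemmas~\ref{lem:contract}, \ref{lem:game} and~\ref{lem:learner} below.
\end{proof}

\subsection{From Weak Solutions to Equilibria}\label{sec:contract}

Each stage has to deliver only the following guarantee.

\begin{definition}[$\eta$-Weak Solution]
Let $R$ be monotone. Flows $z_1,\dots,z_T$ with average $\bar z$, together with a policy $\bar\pi$, form an $\eta$-weak solution for $R$ if $\|\bar z-\mu^{\bar\pi}\|_1\le2\eta$ and
\[
\avg_t\ip{R(z_t)}{u-z_t}\le\eta\qquad\text{for all }u\in\cK\cup\{\bar z\}.
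\]
\end{definition}

At $u=\bar z$ the left side is nonnegative, since by monotonicity
\begin{equation}\label{eq:cov}
\avg_t\ip{R(z_t)}{\bar z-z_t}=\avg_t\ip{R(z_t)-R(\bar z)}{\bar z-z_t}\ge0 .
\end{equation}
A weak solution is nearly a best response to the average of the rewards $R(z_t)$, which may differ from $R(\bar z)$. The maps $R_j$ become constant at a geometric rate, so this difference is negligible in the last stage. The next lemma shows that the errors of the earlier stages merely add up.

\begin{lemma}[Contraction]\label{lem:contract}
Suppose $r$ is monotone. Then every $R_j$ is monotone. If each stage $j$ produces an $\eta_j$-weak solution for $R_j$, then
\[
\gap(m_{J+1})\le4\sum_{j=0}^J\eta_j+10LH2^{-J}
\qquad\text{and}\qquad
\|m_{J+1}-\mu^{\Pi_{J+1}}\|_1\le2\sum_{j=0}^J\gamma_j\eta_j .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:contract}.
\end{proof}

\subsection{Weak Solutions from a Repeated Game}\label{sec:game}

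We cannot evaluate $R$ at the occupancy measure of a policy, because that measure is unknown. Instead, a \emph{forecaster} proposes a flow $z_t$, and we evaluate $R$ there. A \emph{learner} proposes a policy $\pi_t$. A \emph{regulator} sets Lagrange multipliers $w_t$ that force the two to put the same mass, on average, on every subset of $\cX$. The regulator's loss is linear in $\mu^{\pi_t}$, so one trajectory estimates it without bias.

\begin{algorithm}[ht]
\caption{WeakSolve}\label{alg:game}
\begin{algorithmic}[1]
\STATE \textbf{Input:} monotone map $R$, number of rounds $T$
\STATE Start a fresh learner (Algorithm~\ref{alg:learner}). Let $z_1$ be uniform in each layer, and let $w_1=0$
\FOR{$t=1,\dots,T$}
\STATE Give the reward $w_t/2$ to the learner and receive $\pi_t$
\STATE Run $\pi_t$ for one episode, and let $\xi_t\in\cD$ be the indicator of the visited triples
\STATE \emph{Forecaster:} set $z_{t+1}\propto z_t\exp\big(\frac13\sqrt{8\log(SA)/T}\,(R(z_t)-w_t)\big)$, normalized in each layer
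\STATE \emph{Regulator:} let $w_{t+1}$ be the projection of $w_t-\sqrt{2SA/T}\,(\xi_t-z_t)$ onto $[0,2]^{\cX}$
\ENDFOR
\STATE \textbf{return} $\bar z=\avg_tz_t$ and the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_T$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Weak Solution Guarantee]\label{lem:game}
For every monotone $R$, Algorithm~\ref{alg:game} uses $3T$ episodes and produces an $\eta$-weak solution, where $\eta$ is a random variable with $\E\eta=O(\iota^3\epsilon_T)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:game}.
\end{proof}

\subsection{A Learner for Adaptive Rewards}\label{sec:learner}

The rewards $w_t$ depend on the learner's past policies, and hence on its data. A union bound over all value functions would cost the factor of $S$ that we want to save. We therefore maintain a model $\hat P_x$ by multiplicative weights, as in \citet{hardt2010}, and correct it only along the value functions that actually occur. Two gamblers bet against the model at each triple, in the sense of \citet{shafer2019}. One bets that it underestimates values on exploratory episodes, and the other that it overestimates them on the learner's own episodes. A gambler's wealth determines how far the model moves in that gambler's direction. The policy is updated by exponential weights at each state, as in \citet{evendar2009}.

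The exploratory episodes come from a fixed mixture with occupancy measure $\nu$. Given $n_0>0$, we measure its lack of coverage by the recursion $C_{H+1}=0$,
\[
C(x)=\min\Big\{1,\ \frac{n_0}{T\nu(x)}+P_xC_{h+1}\Big\},\qquad C_h(s)=\max_aC(h,s,a),
\]
where $x=(h,s,a)$ and $C(x)=1$ if $\nu(x)=0$.

\begin{lemma}[Exploration]\label{lem:explore}
For every $n_0>0$, there is a procedure that uses $T$ episodes and returns a mixture with
$\E[P_0C_1]=O\big(HSA(n_0+H)\iota^2/T\big)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:explore}.
\end{proof}

Let $\lambda=\sqrt{SA/(HT)}$, so that $\lambda H\le1/50$. Define $\psi_+(v)=v-5v^2$ and $\psi_-(v)=-v-5v^2$. The quadratic terms pay for the variance of the bets. They telescope along a trajectory, which is what gives the optimal dependence on $H$.

\begin{algorithm}[ht]
\caption{Learner with a Tested Model}\label{alg:learner}
\begin{algorithmic}[1]
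\STATE Obtain a mixture $\pi^{\rm exp}$ from Lemma~\ref{lem:explore} with $n_0=1/(\lambda H)$
\STATE Let $\pi_1$ and all $\hat P_x$ be uniform, and set $W_x^+=W_x^-=1$ for all $x$
\FOR{$t=1,\dots,T$}
\STATE Receive a reward $c_t\in[0,1]^{\cX}$ and announce $\pi_t$
\STATE Set $v_{t,H+1}=0$. For $h=H,\dots,1$ and $x=(h,s,a)$, set
\[
\bar v_t(x)=\hat P_xv_{t,h+1},\quad v_t(x)=\lambda c_t(x)+\bar v_t(x),\quad v_{t,h}(s)=\textstyle\sum_a\pi_{t,h}(a\mid s)\,v_t(h,s,a)
\]
\STATE Define the tests $\Delta^\pm_{t,x}(s')=\psi_\pm(v_{t,h+1}(s'))-\psi_\pm(\bar v_t(x))$
\STATE Draw a uniform sign $i$. Run one episode of $\pi^{\rm exp}$ if $i=+$, and of $\pi_t$ if $i=-$
\FOR{each visited triple $x$, with next state $s'$}
\STATE Set $f=\Delta^i_{t,x}/(1-\Delta^i_{t,x})$ and $\beta=W^i_x/(1+W^i_x)$
\STATE Update $\hat P_x(\cdot)\propto\hat P_x(\cdot)\,e^{\beta f(\cdot)}$ and $W^i_x\gets W^i_x\,(1+f(s'))$
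\ENDFOR
\STATE Set $\pi_{t+1,h}(a\mid s)\propto\pi_{t,h}(a\mid s)\exp\big(\psi_+(v_t(h,s,a))\big)$ for all $h,s,a$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Learner's Regret]\label{lem:learner}
Algorithm~\ref{alg:learner} uses $2T$ episodes. If each $c_t$ is an arbitrary function of the history before round $t$, then
\[
\E\Big[\max_{u\in\cK}\ \avg_t\ip{c_t}{u-\mu^{\pi_t}}\Big]=O(\iota^3\epsilon_T).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:learner}.
\end{proof}

This is the regret of the announced policies $\pi_t$. Exploratory episodes count toward the sample complexity but not toward the regret.

\subsection{General Games}\label{sec:lower}

Without monotonicity, the reward can hide a search problem. We build an MDP with $\Theta(HSA)$ ``arms'', exactly one of which is pulled in each episode. The arms lie on a hidden path, and every approximate equilibrium concentrates on the end of that path. The next-state distribution of an arm encodes its neighbors on the path. The reward reads this encoding from the population distribution, but an algorithm needs $\Omega(H^2S/\epsilon^2)$ pulls of an arm to read it from samples. Finding the end of the path requires reading a constant fraction of the arms.

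\begin{theorem}[Lower Bound for General Games]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $A\ge2$, $S\ge C\log(HA)$, $H\ge4\log_2S$ and $0<\epsilon\le cH$. Then there is a $1$-Lipschitz reward map $r$ such that every algorithm using at most $cH^3S^2A/\epsilon^2$ episodes fails, for some choice of transitions, to return an $\epsilon$-Nash equilibrium with probability at least $3/4$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}[Minimax Rates]
Let $L=1$, $\delta=1/16$ and $\epsilon\le1$, and assume the conditions of Fact~\ref{fact:single} and Theorem~\ref{thm:lower}. The minimax number of episodes needed to learn an $\epsilon$-Nash equilibrium is
\[
\tilde\Theta(H^3SA/\epsilon^2)\ \text{ for monotone games},\qquad
\tilde\Theta(H^3S^2A/\epsilon^2)\ \text{ for general games}.
\]
\end{corollary}
\begin{proof}
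A reward that ignores the population is monotone, and its $\epsilon$-Nash equilibria are the $\epsilon$-optimal policies. So Theorem~\ref{thm:upper} and Fact~\ref{fact:single} give the first rate.

For the second, the lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply Fact~\ref{fact:rf} with accuracy $\epsilon/4$, and let $\hat\cK$ be the set of occupancy measures of the learned model. By Brouwer's theorem, the map $z\mapsto\mathrm{Proj}_{\hat\cK}(z+r(z))$ has a fixed point $\hat\mu^\pi\in\hat\cK$. It satisfies $\ip{r(\hat\mu^\pi)}{u-\hat\mu^\pi}\le0$ for all $u\in\hat\cK$. Hence $\gap(\hat\mu^\pi)\le\epsilon/4$, and \eqref{eq:lip} gives $\gap(\mu^\pi)\le\epsilon$.
\end{proof}

\section{Conclusion and Future Work}
We have determined, up to logarithmic factors, the number of episodes needed to learn an equilibrium of a tabular mean-field game with unknown dynamics. Monotone games cost as much as a single MDP, and can be solved in polynomial time. General games cost a factor of $S$ more, which is as much as reward-free exploration.

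\textbf{Limitations and Future Work}~~
We assume that the reward map can be evaluated and that the transitions do not depend on the population. These assumptions make the lower bound stronger, but they restrict the upper bound. We have not optimized the logarithmic factors or the dependence on $L$, and Theorem~\ref{thm:upper} does not give the optimal rate for $1\ll\epsilon\le H$. It also remains open whether the same rate is possible when every episode, including the exploratory ones, is charged for its distance from equilibrium.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:contract}}\label{app:contract}

The points at which $R_j(z)$ and $R_j(z')$ evaluate $r$ differ by $\gamma_j(z-z')$, so $R_j$ is monotone. Let $z_{j,t}$ be the flows of stage $j$, and define
\[
a_{j,t}=m_j+\gamma_j(z_{j,t}-m_j),\qquad y_{j,t}=r(a_{j,t})=R_j(z_{j,t}),\qquad \bar y_j=\avg_ty_{j,t},
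\]
\[
U_j=\avg_t\ip{y_{j,t}}{z_{j,t}},\qquad g_j=U_j-\ip{\bar y_j}{m_j},\qquad k_j=\ip{\bar y_j}{\bar z_j}-U_j .
\]
Note that $\avg_ta_{j,t}=m_{j+1}$. By \eqref{eq:cov} and the definition of a weak solution,
\begin{equation}\label{eq:weak}
0\le k_j\le\eta_j,\qquad \ip{\bar y_j}{u}\le U_j+\eta_j\quad\text{for all }u\in\cK .
\end{equation}

\paragraph{A recursion for $g_j$.} We apply monotonicity to every pair consisting of a point of stage $j$ and a point of stage $j+1$:
\begin{align*}
\gamma_{j+1}g_{j+1}
&=\avg_{t'}\ip{y_{j+1,t'}}{a_{j+1,t'}-m_{j+1}}\\
&=\avg_{t,t'}\ip{y_{j+1,t'}}{a_{j+1,t'}-a_{j,t}}\\
&\le\avg_{t,t'}\ip{y_{j,t}}{a_{j+1,t'}-a_{j,t}}\\
&=\gamma_{j+1}\ip{\bar y_j}{\bar z_{j+1}-m_{j+1}}+\gamma_jk_j .
\end{align*}
The last line uses $a_{j+1,t'}-a_{j,t}=\gamma_{j+1}(z_{j+1,t'}-m_{j+1})+\gamma_j(\bar z_j-z_{j,t})$. The flow $\bar z_{j+1}$ is within $2\eta_{j+1}$ of $\cK$, so \eqref{eq:half} and \eqref{eq:weak} give $\ip{\bar y_j}{\bar z_{j+1}}\le U_j+\eta_j+\eta_{j+1}$. Also,
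\[
\ip{\bar y_j}{m_{j+1}}=(1-\gamma_j)(U_j-g_j)+\gamma_j(U_j+k_j)\ge U_j-(1-\gamma_j)g_j .
\]
Dividing by $\gamma_{j+1}=\gamma_j/2$, we obtain
\[
g_{j+1}\le(1-\gamma_j)g_j+3\eta_j+\eta_{j+1}.
\]
Since $\gamma_0=1$ and all $\eta_j\ge0$, induction gives $g_j\le4\sum_{i<j}\eta_i+\eta_j$ for $j\ge1$.

\paragraph{The last stage.} We have $\|a_{J,t}-m_J\|_1\le2H\gamma_J$. So for every $u\in\cK$, the Lipschitz condition and \eqref{eq:weak} give
\[
\ip{r(m_J)}{u-m_J}\le\ip{\bar y_J}{u-m_J}+4LH\gamma_J\le\eta_J+g_J+4LH\gamma_J .
\]
By \eqref{eq:lip}, $\gap(m_{J+1})\le\gap(m_J)+6LH\gamma_J$. This proves the first bound.

For the second, $m_{J+1}$ and $\mu^{\Pi_{J+1}}$ are convex combinations of the $\bar z_j$ and of the $\mu^{\bar\pi_j}$ with the same weights, and the weight of stage $j$ is at most $\gamma_j$. \qed

\subsection{Proof of Lemma~\ref{lem:game}}\label{app:game}

Write $y_t=R(z_t)$, $\mu_t=\mu^{\pi_t}$, $\bar\mu=\mu^{\bar\pi}$ and $\bar\xi=\avg_t\xi_t$. Let $\eta$ be the sum of the three regrets
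\[
\max_{u\in\cK}\avg_t\ip{w_t}{u-\mu_t},\qquad
\max_{u\in\cD}\avg_t\ip{y_t-w_t}{u-z_t},\qquad
\max_{w\in[0,2]^{\cX}}\avg_t\ip{w_t-w}{\mu_t-z_t}.
\]

The first has expectation $O(\iota^3\epsilon_T)$ by Lemma~\ref{lem:learner}. In each layer the forecaster runs exponential weights with payoffs in an interval of length $3$. So the second is at most $3H\sqrt{\log(SA)/(2T)}$ \citep[Theorem 2.2]{cbl2006}.

The regulator runs projected gradient descent on a set of diameter $2\sqrt{HSA}$, with gradients of norm at most $\sqrt{2H}$. Hence $\avg_t\ip{w_t-w}{\xi_t-z_t}\le3H\sqrt{SA/T}$ for all $w$ \citep{zinkevich2003}. The vectors $\xi_t-\mu_t$ are martingale differences with $\E\|\xi_t-\mu_t\|_2^2\le H$. Therefore $\E\ip{w_t}{\xi_t-\mu_t}=0$ and
\begin{equation}\label{eq:emp}
\E\|\bar\xi-\bar\mu\|_1\le\sqrt{HSA}\sqrt{H/T}=H\sqrt{SA/T}.
\end{equation}
By \eqref{eq:half}, the third regret has expectation at most $4H\sqrt{SA/T}$. Thus $\E\eta=O(\iota^3\epsilon_T)$.

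Now add the three averages, using the same $u\in\cK$ in the first two. The terms involving $w_t$ cancel, and we are left with $\avg_t\ip{y_t}{u-z_t}+\ip{w}{\bar z-\bar\mu}\le\eta$. Maximizing over $w$ gives
\begin{equation}\label{eq:sum}
\avg_t\ip{y_t}{u-z_t}+\|\bar z-\bar\mu\|_1\le\eta\qquad\text{for all }u\in\cK .
\end{equation}
Taking $u=\bar\mu$ and applying \eqref{eq:half},
\[
\avg_t\ip{y_t}{\bar z-z_t}+\tfrac12\|\bar z-\bar\mu\|_1\le\eta .
\]
Both terms on the left are nonnegative by \eqref{eq:cov}, so each is at most $\eta$. Together with \eqref{eq:sum}, this is the definition of an $\eta$-weak solution. \qed

\subsection{Proof of Lemma~\ref{lem:explore}}\label{app:explore}

We use optimistic Q-learning with the batch schedule of \citet{zhang2020}. The visits to each triple are divided into consecutive batches of lengths $\ell_1=H$ and $\ell_{j+1}=\ell_j+\lfloor\ell_j/H\rfloor$. Let $N_j=\ell_1+\dots+\ell_j$ and $b=4n_0+2\iota$.

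The procedure keeps numbers $Y(x)$, initially $1$, and sets $Y_h(s)=\max_aY(h,s,a)$ and $Y_{H+1}=0$. In each episode it plays greedily with respect to $Y$. On visiting $x=(h,s,a)$ and moving to $s'$, it records $Y_{h+1}(s')$. After the episode, each triple that has just completed a batch $j$ is updated to
\[
Y(x)=\min\Big\{1,\ (\text{average record in batch }j)+\frac{5\iota}{\ell_j}+\frac{2b}{N_j}\Big\}.
\]
The output is the uniform mixture of the $T$ greedy policies.

\paragraph{Two good events.} Let $N(x)$ be the final number of visits to $x$. The quantity $T\nu(x)$ is the sum of the conditional probabilities of these visits, so $\E\exp(N(x)-(e-1)T\nu(x))\le1$. Hence, except with probability $e^{-\iota}$,
\begin{equation}\label{eq:count}
N(x)\le2T\nu(x)+\iota .
\end{equation}
Let $\phi(z)=(z+z^2)/2$, an increasing $\frac32$-Lipschitz bijection of $[0,1]$. For a visit to $x$, put
\[
Z=\phi^{-1}(Y_{h+1}(s')),\qquad \bar Z=P_x\phi^{-1}(Y_{h+1}),\qquad D=\phi(Z)-\phi(\bar Z).
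\]
Given the history before $s'$ is drawn, $\E D=\frac12\Var Z$ and $\E D^2\le\frac94\Var Z$. Thus $\E e^{-D/5}\le1-\frac15\E D+\frac1{25}\E D^2\le1$. So for each $x$ and $j$, the probability that batch $j$ is completed with $\sum D<-5\iota$ is at most $e^{-\iota}$. By a union bound, with probability at least $1-2/T$, inequality \eqref{eq:count} holds for all $x$ and every completed batch has $\sum D\ge-5\iota$.

\paragraph{Optimism.} On this event, we claim that $Y(x)\ge\phi(C(x))$ for all $x$ at all times. Although $C$ depends on the whole run, the argument is pathwise, by induction over episodes. The claim holds initially. Consider an update of $x$ after batch $j$. If $N_j<2\iota$, the new value is $1$. Otherwise \eqref{eq:count} gives $T\nu(x)\ge N_j/4$, so $n_0/(T\nu(x))\le b/N_j$. By induction, $\bar Z\ge P_xC_{h+1}$ at each visit in the batch. The average record is therefore at least $\phi(P_xC_{h+1})-5\iota/\ell_j$, and
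\[
Y(x)\ge\min\{1,\ \phi(P_xC_{h+1})+2b/N_j\}\ge\phi(C(x)).
\]

\paragraph{Summing the values.} Let $\Sigma_h$ be the sum over episodes of the current value of $Y_h$ at the state visited in step $h$. This is also the sum of the values $Y(x)$ at the visited triples. The first batch of a triple contributes at most $H$. Since $\ell_{j+1}\le(1+1/H)\ell_j$, batch $j+1$ contributes at most
\[
(1+1/H)\,(\text{sum of the records in batch }j)+10\iota+4b\,\ell_j/N_j .
\]
Each triple has $O(H\log T)$ batches, because $\ell_{j+1}\ge(1+\frac1{2H})\ell_j$. Also $\sum_j\ell_j/N_j\le1+\log T$ over completed batches, and the records of layer $h$ sum to $\Sigma_{h+1}$. Hence
\[
\Sigma_h\le(1+1/H)\Sigma_{h+1}+O\big(SA(n_0+H)\iota^2\big),
\]
and so $\Sigma_1=O(HSA(n_0+H)\iota^2)$ on every run. On the good event, $C_1\le2\phi(C_1)\le2Y_1$ in every episode. Initial states are drawn from $P_0$ independently of the past, so $\E[P_0C_1]\le2\E\Sigma_1/T+2/T$. \qed

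\subsection{Proof of Lemma~\ref{lem:learner}}\label{app:learner}

We condition on the exploration mixture until the last step. All the values $v$ computed by the algorithm lie in $[0,\lambda H]\subseteq[0,1/50]$. On this interval, $\psi_\pm$ are $1.2$-Lipschitz and $0\le\psi_+(v)\le v\le-\psi_-(v)$.

Let $p$ be any distribution, let $v$ take values in this interval, and put $\Delta=\psi_\pm(v)-\psi_\pm(pv)$. Then $|\Delta|\le1/4$, $p\Delta=-5\Var_pv$ and $p\Delta^2\le1.44\Var_pv$. For $|\Delta|\le1/4$ we have
\[
e^{\Delta}\le e^{\Delta/(1-\Delta)}\le1+\Delta+3\Delta^2 .
\]
The second inequality need only be checked at $\Delta=1/4$, because the power series of $e^{\Delta/(1-\Delta)}$ begins with $1+\Delta$ and has nonnegative coefficients. Since $3\cdot1.44\le5$, we conclude that
\begin{equation}\label{eq:fair}
p\,e^{\Delta}\le p\,e^{\Delta/(1-\Delta)}\le1 .
\end{equation}

\paragraph{Step 1: the model passes both tests.} Write $\mu_t=\mu^{\pi_t}$ and define
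\[
\Gamma^+_x=\sum_t\tfrac12\nu(x)\,P_x\Delta^+_{t,x},\qquad
\Gamma^-_x=\sum_t\tfrac12\mu_t(x)\,P_x\Delta^-_{t,x},\qquad
\Gamma=\max\Big\{0,\ \max_{x,i}\Gamma^i_x\Big\}.
\]
We show that $\E\Gamma=O(\iota)$. Fix $x$, which is visited at most once per round. At a visit, Jensen's inequality and \eqref{eq:fair} give $\hat P_xe^{\beta f}\le(\hat P_xe^f)^\beta\le1$. So the update adds at least $\beta f(s)$ to $\log\hat P_x(s)$, for every $s$. Since $\hat P_x$ starts uniform, $\sum_{\rm visits}\beta f(s)\le\log S$ for every $s$. Averaging over $s\sim P_x$ shows that, on every run,
\begin{equation}\label{eq:mw}
\sum_{\rm visits}\beta\,P_xf\le\log S .
\end{equation}

A visit multiplies $\Phi=(1+W_x^+)(1+W_x^-)$ by $1+\beta f(s')$. Given the history before $s'$ is drawn, this factor has mean at most $\exp(\beta P_xf)$. Thus $\Phi\exp(-\sum_{\rm visits}\beta P_xf)$ is a supermartingale starting at $4$. By \eqref{eq:mw}, the final wealths satisfy $\E W^i_x\le\E\Phi\le4S$.

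Next, a visit with sign $i$ multiplies $1/W^i_x$ by $1-\Delta^i_{t,x}(s')$. Given the history at the start of round $t$, such a visit has probability $\nu(x)/2$ if $i=+$, and $\mu_t(x)/2$ if $i=-$. So the factor for round $t$ has conditional mean equal to one minus the $t$th term of $\Gamma^i_x$. Using $1-a\le e^{-a}$, we get $\E[e^{\Gamma^i_x}/W^i_x]\le1$. By Cauchy--Schwarz, $\E e^{\Gamma^i_x/2}\le2\sqrt S$. Summing over $x$ and $i$ and applying Jensen's inequality,
\[
\E\Gamma\le2\log(1+4HS^{3/2}A)=O(\iota).
\]

The next two steps hold on every run. Both use the estimate
\begin{equation}\label{eq:reward}
0\le5\big(v_t(x)^2-\bar v_t(x)^2\big)\le10\lambda^2H .
\end{equation}

\paragraph{Step 2: the model does not overvalue the learner's policies.} Fix $t$ and follow a trajectory of $\pi_t$ in the true MDP. We track $\psi_-$ along the sequence
\[
v_{t,h}(s_h),\quad v_t(x_h),\quad \bar v_t(x_h),\quad v_{t,h+1}(s_{h+1}).
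\]
The first increment has nonpositive mean, by concavity. The second is at most $\lambda c_t(x_h)+10\lambda^2H$, by \eqref{eq:reward}. The third has mean $P_{x_h}\Delta^-_{t,x_h}$. Over all $h$, the increments sum to $-\psi_-(v_{t,1}(s_1))\ge v_{t,1}(s_1)$. Taking the expectation over this trajectory and averaging over $t$,
\begin{equation}\label{eq:over}
\avg_tP_0v_{t,1}\le\lambda\avg_t\ip{c_t}{\mu_t}+10\lambda^2H^2+\frac{2HSA\,\Gamma}{T}.
\end{equation}

\paragraph{Step 3: the model's values dominate every fixed policy.} By \eqref{eq:fair}, the policy update adds at least $\psi_+(v_t(h,s,a))-\psi_+(v_{t,h}(s))$ to $\log\pi_{t,h}(a\mid s)$. Hence
\begin{equation}\label{eq:policy}
\avg_t\big[\psi_+(v_t(h,s,a))-\psi_+(v_{t,h}(s))\big]\le\frac{\log A}{T}\qquad\text{for all }h,s,a .
\end{equation}
Take any Markov policy, with occupancy measure $u$. Let $V_{t,h}$ and $Q_t$ be its true value functions for the reward $c_t$, and set
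\[
e_h(s)=\avg_t\big[\lambda V_{t,h}(s)-\psi_+(v_{t,h}(s))\big],\qquad
e(x)=\avg_t\big[\lambda Q_t(x)-\psi_+(v_t(x))\big].
\]
By \eqref{eq:policy}, $e_h(s)\le\max_ae(h,s,a)+(\log A)/T$. Since $\psi_+\ge0$, we have $e(x)\le\lambda H$. When $\nu(x)>0$, the Bellman equation and \eqref{eq:reward} also give
\[
e(x)\le P_xe_{h+1}+\avg_tP_x\Delta^+_{t,x}+10\lambda^2H\le P_xe_{h+1}+\frac{2\Gamma}{T\nu(x)}+10\lambda^2H .
\]
Recall that $\lambda Hn_0=1$. We use the first bound on $e(x)$ when $C(x)=1$, and the second otherwise. Backward induction on $h$ then yields
\[
e_h(s)\le\lambda H(1+2\Gamma)\,C_h(s)+(H-h+1)\Big(10\lambda^2H+\frac{\log A}{T}\Big).
\]
Since $\psi_+(v)\le v$, it follows that
\begin{equation}\label{eq:under}
\lambda\avg_t\ip{c_t}{u}\le\avg_tP_0v_{t,1}+\lambda H(1+2\Gamma)P_0C_1+10\lambda^2H^2+\frac{H\log A}{T}.
\end{equation}

\paragraph{Step 4: combining the bounds.} Adding \eqref{eq:over} and \eqref{eq:under} and dividing by $\lambda$,
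\[
\max_{u\in\cK}\avg_t\ip{c_t}{u-\mu_t}\le20\lambda H^2+\frac{H\log A+2HSA\,\Gamma}{\lambda T}+H(1+2\Gamma)P_0C_1 .
\]
Our choice of $\lambda$ gives $\lambda H^2=HSA/(\lambda T)=\epsilon_T$. Step 1 bounds the conditional mean of $\Gamma$ by $O(\iota)$ for every exploration mixture. Lemma~\ref{lem:explore} gives $H\,\E[P_0C_1]=O(\iota^2(\epsilon_T+\epsilon_T^2))$. As $\epsilon_T\le1$, the right side has expectation $O(\iota^3\epsilon_T)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Each $R_j$ is fixed before stage $j$ begins, so Lemma~\ref{lem:game} gives $\E\eta_j=O(\iota^3\epsilon_T)$. Let $\mu=\mu^{\Pi_{J+1}}$. By Lemma~\ref{lem:contract} and \eqref{eq:lip}, $\E\gap(\mu)=O(L\iota^4\epsilon_T)$.

\paragraph{The Markov policy.} Condition on $\Pi_{J+1}$, and let $\pi^\circ$ be the Markov policy with occupancy measure $\mu$. Given that $(h,s)$ is visited $n$ times in the last $T$ episodes, the actions taken there are i.i.d.\ from $\pi^\circ_h(\cdot\mid s)$. A binomial variable $X$ with parameters $n,q$ satisfies $\E[q/(X+1)]\le1/(n+1)$. So, by Jensen's inequality,
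\[
\E\big[\mathrm{KL}\big(\pi^\circ_h(\cdot\mid s)\,\|\,\hat\pi_h(\cdot\mid s)\big)\bigm|n\big]
\le\log\E\Big[\sum_a\frac{\pi_h^\circ(a\mid s)^2}{\hat\pi_h(a\mid s)}\Bigm|n\Big]\le\log\frac{n+A}{n+1}\le\frac A{n+1}.
\]
Weight this by the probability of visiting $(h,s)$, and apply the binomial inequality again. By the chain rule, the expected KL divergence between the trajectory laws of $\pi^\circ$ and $\hat\pi$ is at most $HSA/T$. Pinsker's inequality in each layer gives $\E\|\mu-\mu^{\hat\pi}\|_1\le\sqrt2\,\epsilon_T$. The bound on $\E\gap(\mu^{\hat\pi})$ follows from \eqref{eq:lip}.

\paragraph{High probability.} We can estimate the gap of any policy $\pi$ as follows. Let $\hat\mu$ be the average of $T$ trajectories of $\pi$. Run Algorithm~\ref{alg:learner} with the constant reward $r(\hat\mu)$, draw one further trajectory from each $\pi_t$, and let $\bar\xi$ be their average. The estimate is $\ip{r(\hat\mu)}{\bar\xi-\hat\mu}$. Regret against a constant reward is nonnegative. So by \eqref{eq:lip}, \eqref{eq:emp} and Lemma~\ref{lem:learner}, the expected absolute error is $O(L\iota^3\epsilon_T)$.

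Choose $T=\tilde O(L^2H^3SA/\epsilon^2)$ so that this error and $\E\gap(\mu^{\hat\pi})$ are both at most $\epsilon/12$. Since $\epsilon\le1$, this is compatible with $T\ge2500H^3SA$. By Markov's inequality, a run of Algorithm~\ref{alg:outer} has gap at most $\epsilon/3$ with probability at least $3/4$. Likewise, an estimate is accurate to within $\epsilon/3$ with probability at least $3/4$. Generate $O(\log(2/\delta))$ candidates, and score each by the median of $O(\log(2/\delta))$ estimates. With probability $1-\delta$, the candidate with the lowest score has gap at most $\epsilon$.

The running time is dominated by the backward recursion in Algorithm~\ref{alg:learner}, which takes $O(HS^2A)$ operations per round. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Step 1: a game on a hidden path.} Consider $n$ arms. An \emph{ordering} $o=(o_0,\dots,o_{n-1})$ lists all of them, beginning with a fixed arm $o_0$. The \emph{window} of the arm $o_i$ is $(o_{i-3},\dots,o_{i+3})$, with $\bot$ in place of entries that are out of range.

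\begin{lemma}[Path Game]\label{lem:path}
For each ordering $o$ there is a map $f_o$ from distributions $p$ over arms to vectors in $\R^n_+$ of $\ell_1$ norm at most $1$, with the following properties.
\begin{enumerate}
\item[(i)] If $p(o_{n-2})+p(o_{n-1})<11/12$, then $\max_af_o(p)_a-\ip{f_o(p)}{p}\ge1/432$.
\item[(ii)] $\|f_o(p)-f_o(p')\|_1\le254\,\|p-p'\|_\infty$.
\item[(iii)] If every arm with $p(a)\ge3/8$ has the same window in $o$ and $o'$, then $f_o(p)=f_{o'}(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $p_i=p(o_i)$. Let $\chi(i)$ be the point mass on $o_i$. Extend $\chi$ to $\R$, linearly between integers and constantly outside $[0,n-1]$. Let $\rho=1-\max_i(p_i+p_{i+1})$, which measures the distance from $p$ to the curve $\chi$. If $\rho\ge1/4$, put $q=\chi(0)$. If $\rho\le1/4$, put
\[
\tau=\frac{\sum_ii\,(p_i-\frac14)_+}{\sum_i(p_i-\frac14)_+},\qquad
s=2-4\clip(12\rho-1),\qquad \omega=\clip(12\rho-2),
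\]
\[
q=(1-\omega)\,\chi(\tau+s)+\omega\,\chi(0),
\]
where $\clip$ truncates to $[0,1]$. The two definitions agree at $\rho=1/4$. Define $f_o(p)=(q-p)_+$. Note that whenever $p_i+p_{i+1}\ge3/4$, only positions $i$ and $i+1$ contribute to $\tau$. Its denominator is then at least $1/4$, and $\tau\in[i,i+1]$.

(i) The norm $\|f_o(p)\|_1$ is the total variation distance between $p$ and $q$. We show that it is at least $1/12$. If $q$ lies on the curve, it is supported on two consecutive positions, and the distance is at least $\rho$. Let $i$ attain the maximum in the definition of $\rho$.
\begin{itemize}
\item If $\rho\le1/12$, then $i\le n-3$ by hypothesis. So $q=\chi(\tau+2)$ has no mass on positions $i$ and $i+1$, and the distance is at least $11/12$.
\item If $1/12<\rho\le1/6$ or $\rho\ge1/4$, then $q$ lies on the curve.
\item If $1/6<\rho<1/4$, then $s=-2$. For $i=0$, $q=\chi(0)$ lies on the curve. For $i\ge1$, $q$ is supported on positions below $i$, and the distance is at least $3/4$.
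\end{itemize}
The vector $f=f_o(p)$ has at most three nonzero entries. Hence
\[
\max_af_a-\ip fp\ge\ip f{q-p}=\|f\|_2^2\ge\tfrac13\big(\tfrac1{12}\big)^2=\tfrac1{432}.
\]

(ii) The closed convex sets $\{p_i+p_{i+1}\ge3/4\}$ and $\{\rho\ge1/4\}$ cover the simplex. On the last set, $q$ is constant. On each of the others, $\tau$, $s$ and $\omega$ are Lipschitz in $\ell_\infty$ with constants $4$, $96$ and $24$. The curve $\chi$ is $2$-Lipschitz into $\ell_1$. So $q$ is $248$-Lipschitz on each set, and by subdividing segments it is $248$-Lipschitz on the simplex. The vectors $f_o(p)$ and $f_o(p')$ are together supported on at most six arms, which adds $6\|p-p'\|_\infty$.

(iii) Any two consecutive arms of total mass at least $3/4$ include an arm of mass at least $3/8$. So the given windows determine all such pairs, and hence $\min\{\rho,1/4\}$. For such a pair at positions $i,i+1$, the target $q$ involves only $o_0$ and positions $i-2,\dots,i+3$. These lie in the window of either arm of the pair.
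\end{proof}

\paragraph{Step 2: the MDP.} We use the layout of \citet{domingues2021}. Let $B\in(S/8,S/4]$ be a power of two, and let $d=\lfloor S/8\rfloor$. The agent starts in a waiting state, which it may leave at any step up to $\lfloor H/4\rfloor$ and must leave at that step. It then descends a binary tree to one of $B$ leaves, and takes one more action there. All moves up to the leaf are deterministic. An \emph{arm} consists of a leaving time, a leaf and the action at that leaf. There are $n=\lfloor H/4\rfloor BA=\Theta(HSA)$ arms, and every episode pulls exactly one.

An arm leads to one of $4d$ absorbing states $(\mathrm{sig},k,b)$ and $(\mathrm{msg},k,b)$, where $1\le k\le d$ and $b=\pm1$. Arm $a$ has a \emph{signature} $\sigma_a$ and a \emph{message} $\theta_a$ in $\{\pm1\}^d$, and
\[
P_a(\mathrm{sig},k,b)=\frac{1+b\,\sigma_a(k)}{4d},\qquad
P_a(\mathrm{msg},k,b)=\frac{1+\alpha b\,\theta_a(k)}{4d},\qquad \alpha=\frac{3\cdot10^6\,\epsilon}{H}.
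\]
For small enough $c$ we have $\alpha\le1/2$. The construction uses $2B+4d\le S$ states. Since $H\ge4\log_2S$, the agent is in an absorbing state at every step $h\ge H/2$.

Let $\kappa=10^{-6}$ and $M=\lceil e^{\kappa^2d/16}\rceil$. A \emph{codebook} consists of a signature for each arm and a list of $M$ vectors in $\{\pm1\}^d$ for each of the at most $(n+1)^7$ possible windows. An \emph{instance} consists of an ordering $o$ and, for each arm, a message from the list of its window. We draw the ordering and the messages uniformly and independently.

\paragraph{Step 3: choosing the codebook.} Let $G_\theta(k,b)=(1+\alpha b\theta(k))/(2d)$ be the law of a message symbol, and let $n_1=\lfloor\kappa^2d/(32\alpha^2)\rfloor$. Let $Q$ be the average of $G_\theta^{\otimes n_1}$ over all $\theta\in\{\pm1\}^d$. Let $Q_{o,a}$ be its average over the list of the window of $a$ in $o$. We claim that some codebook satisfies:
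\begin{enumerate}
\item[(a)] any two distinct entries have inner product at most $\kappa d$ in absolute value;
\item[(b)] $\E_o\sum_a\mathrm{TV}(Q_{o,a},Q)\le1/10$.
\end{enumerate}
Draw all entries independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $(n+(n+1)^7M)^2e^{-\kappa^2d/2}$. For (b), let $U$ be uniform on strings $y$ of $n_1$ symbols. Each $Q_{o,a}(y)$ is an average of $M$ independent terms with mean $Q(y)$. By Cauchy--Schwarz,
\[
\E\|Q_{o,a}-Q\|_1\le\sum_y\sqrt{\frac{\E_\theta G_\theta^{\otimes n_1}(y)^2}{M}}
\le\sqrt{\frac1M\,\E_\theta\sum_y\frac{G_\theta^{\otimes n_1}(y)^2}{U(y)}}
=\sqrt{\frac{(1+\alpha^2)^{n_1}}{M}}\le M^{-1/4}.
\]
By Markov's inequality, (b) fails with probability at most $10nM^{-1/4}$. We have $n\le HSA$ and $S\ge C\log(HA)$, so both failure probabilities are below $1/2$ for large $C$. Fix a codebook satisfying (a) and (b). For large $C$ we also have $n\ge200$ and $n_1=\Omega(H^2S/\epsilon^2)$.

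\paragraph{Step 4: the reward.} For a vector $p$ indexed by arms, write $\sigma(p)=\sum_ap_a\sigma_a$ and $\theta(p)=\sum_ap_a\theta_a$. If the population pulls arms according to $p$, its state distribution at all steps $h\ge H/2$ is $\zeta(\theta,p)=\sum_ap_aP_a$.

Consider two instances with arm distributions, $(o,\theta,p)$ and $(o',\theta',p')$. Let
\[
\Lambda=\|\zeta(\theta,p)-\zeta(\theta',p')\|_1=\frac{\|\sigma(p)-\sigma(p')\|_1+\alpha\|\theta(p)-\theta'(p')\|_1}{2d}.
\]
We claim that
\begin{equation}\label{eq:decode}
\|f_o(p)-f_{o'}(p')\|_1\le508\,(\kappa+\Lambda/\alpha).
\end{equation}
Suppose first that some arm with $p_a\ge3/8$ has different windows in $o$ and $o'$. A window names its central arm, so $\theta_a$ is then a different codebook entry from every message of the second instance. By (a), $\ip{\theta_a}{\theta(p)-\theta'(p')}/d\ge3/8-2\kappa\ge1/4$. Hence $\Lambda\ge\alpha/8$, and \eqref{eq:decode} holds because its left side is at most $2$.

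Otherwise, $f_o(p)=f_{o'}(p)$ by Lemma~\ref{lem:path}(iii). By (a), $|\ip{\sigma_a}{\sigma(p)}/d-p_a|\le\kappa$ for every arm, and likewise for $p'$. So $\|p-p'\|_\infty\le2\kappa+2\Lambda$, and \eqref{eq:decode} follows from Lemma~\ref{lem:path}(ii).

We now use the extension formula of \citet{mcshane1934}. For any state distribution $\zeta$, let $F_k(\zeta)$ be the truncation to $[-1,1]$ of
\[
\inf_{(o,\theta,p)}\Big\{\sigma(f_o(p))_k+\frac{508}{\alpha}\,\|\zeta-\zeta(\theta,p)\|_1\Big\},
\]
where the infimum is over all instances and arm distributions. The function $F_k$ is $(508/\alpha)$-Lipschitz. By \eqref{eq:decode}, $|F_k(\zeta(\theta,p))-\sigma(f_o(p))_k|\le508\kappa$ for every $(o,\theta,p)$.

At steps $h\ge H/2$, give the state $(\mathrm{sig},k,b)$ the reward $\frac12+\frac{\alpha}{508}\,b\,F_k(\zeta)$, where $\zeta$ is the state marginal of $z_h$. All other rewards are $\frac12$. This reward map is $1$-Lipschitz. It depends on the codebook but not on the instance.

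Suppose the population follows a policy $\pi$ with arm distribution $p$, and write $F=F(\zeta(\theta,p))$. Let $H'\ge H/2$ be the number of steps with $h\ge H/2$. An agent who pulls arm $a$ earns
\[
\frac H2+\frac{H'\alpha}{1016}\cdot\frac{\ip{\sigma_a}{F}}{d},
\qquad\text{where}\qquad
\Big|\frac{\ip{\sigma_a}{F}}{d}-f_o(p)_a\Big|\le509\kappa .
\]
If $p(o_{n-2})+p(o_{n-1})<11/12$, Lemma~\ref{lem:path}(i) gives
\[
\gap(\mu^\pi)\ge\frac{H\alpha}{2032}\Big(\frac1{432}-1018\kappa\Big)>\epsilon .
\]
Thus the most likely arm of any $\epsilon$-Nash equilibrium is $o_{n-2}$ or $o_{n-1}$. This arm can be computed from the policy without knowing the instance.

\paragraph{Step 5: from episodes to window queries.} Consider an algorithm that uses at most $nn_1/200$ episodes. Give each arm $a$ an infinite stack of i.i.d.\ symbols from $G_{\theta_a}$. A pull of $a$ is simulated by removing the next symbol and tossing a fair coin. On heads we return that message state, and on tails we return a signature state, whose law is known. Given $o$, the stacks are independent, and the first $n_1$ symbols of stack $a$ have law $Q_{o,a}$.

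Now modify the experiment by drawing the first $n_1$ symbols of every stack from $Q$, independently of $o$. When an arm is pulled for the $(n_1+1)$st time, we query its window. We then continue its stack according to the true conditional law given the window and the first $n_1$ symbols. This is well defined because all symbols have positive probability. By (b), the modification changes the joint law of the ordering and the output by at most $1/10$ in total variation.

Finally, query the window of the most likely arm of the output. If that arm is $o_{n-2}$ or $o_{n-1}$, the query reveals an arm whose successor is $\bot$. The modified experiment accesses $o$ only through at most $n/200+1\le n/100$ window queries.

\paragraph{Step 6: the end of the path is hard to find.} A window query can be answered by six queries for the successor or predecessor of an arm, so there are at most $0.06n$ such queries. Until a successor $\bot$ is seen, the known links divide the arms into at least $0.94n$ chains. Given the answers so far, the chain containing $o_0$ comes first and the other chains are in uniformly random order. Each query therefore returns a successor $\bot$ with conditional probability at most $1/(0.94n-1)\le2/n$. The total probability is at most $0.12$.

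On a random instance, the original algorithm thus returns an $\epsilon$-Nash equilibrium with probability at most $0.12+0.1<1/4$. The same holds for some fixed instance. Since $nn_1/200=\Omega(H^3S^2A/\epsilon^2)$, the theorem follows. \qed

\end{document}
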